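# A Short Complexity Analysis of Discretized Successive Convex Relaxation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a nonempty set cut out of a compact convex set $C_0$ by finitely many quadratic inequalities, and let $F(\epsilon)$ be obtained by relaxing these inequalities by $\epsilon$. Tunçel and Xu bounded the number of major iterations after which the discretized successive SDP and LP relaxations of $F$ lie in the convex hull of $F(\epsilon)$. We give a short primal analysis of both methods, using one column of the lifted matrix and one quadratic potential. For fixed data, the bound improves from $O(\epsilon^{-4}\ln(1/\epsilon))$ to $O(\epsilon^{-2}\ln(1/\epsilon))$.

For every $C_0$, we obtain the inclusion up to a distance that tends to zero with the mesh of the discretization. For fine enough meshes, we obtain it exactly under a neighbourhood condition. This condition holds if $C_0$ is given by finitely many linear or convex quadratic inequalities, and on every instance for which the geometric lemma used by Tunçel and Xu is valid. Some condition is necessary: in a three-dimensional example, their theorem as printed fails for every finite discretization.

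**Keywords:** non-convex quadratic optimization, iteration complexity, convex relaxation, semidefinite programming, linear programming, lift-and-project methods

**AMS Subject Classification:** 52A27, 90C05, 90C22, 90C26

## 1 Introduction

Maximizing a linear function over a compact set is equivalent to maximizing it over the convex hull of the set. For sets described by quadratic inequalities, Kojima and Tunçel [4] approximated this hull by a sequence of semidefinite programming (SDP) or linear programming (LP) relaxations, extending the procedures of Lovász and Schrijver [6]. In [5], they showed that finitely many directions per iteration suffice to enter any open convex set containing the hull.

Kojima and Takeda [3] bounded the number of iterations of the semi-infinite methods. Tunçel and Xu [8] gave such bounds for the discretized methods, and we know of no other analysis of this kind for them. Their argument constructs a cut for each point to be removed. It relies on a dual description of the relaxations [2, 4], a trigonometric family of valid inequalities for balls, a perturbed Lyapunov equation, and a lemma comparing convex hulls with intersections of balls.

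Our proof needs none of these. We show that a point which survives an iteration while violating a constraint is the midpoint of a long segment that almost lies in the previous relaxation. Averaging a quadratic function over the two ends of the segment gives the iteration bound.

Several ideas are borrowed. Reading points of the previous relaxation off the columns of the lifted matrix goes back to [6]. Progress is measured by Euclidean balls in [3, 5, 8]. Our potential is the usual one for estimating the exit time of a martingale from a ball.

Our notation is close to that of [8].

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$, $\mathcal S^n_+$ | symmetric, and symmetric positive semidefinite, $n\times n$ matrices |
| $Q\bullet X$ | $\sum_{i,j}Q_{ij}X_{ij}$ |
| $e_j$, $\bar D$ | the $j$th unit vector, and the Euclidean unit sphere of $\mathbb R^n$ |
| $B(\xi,r)$ | the closed Euclidean ball with centre $\xi$ and radius $r$ |
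| $\mathrm{c.hull}(C)$ | the convex hull of $C$ |
| $\alpha(C,d)$ | $\sup\{d^Tx : x\in C\}$ |

For $\delta\ge0$, a subset of $\bar D$ is a *$\delta$-net* if every point of $\bar D$ is within distance $\delta$ of one of its elements.

The input consists of a compact convex set $C_0\subset\mathbb R^n$ of diameter $\Delta>0$ and a finite set $\mathcal P_F$ of functions $p(x)=\gamma+2q^Tx+x^TQx$ with $Q\in\mathcal S^n$. Put

$$F(\psi):=\{x\in C_0:\ p(x)\le\psi\ \text{ for all }p\in\mathcal P_F\},\qquad F:=F(0).$$

We assume throughout that $F\neq\emptyset$. Let $\nu_{\rm lip}$ be the least common Lipschitz constant on $C_0$ of the functions in $\mathcal P_F$, and let

$$\nu_{\rm nc}:=\max_{p\in\mathcal P_F}\max\{-\lambda_{\min}(Q),0\},\qquad \nu_{\rm nl}:=\max_{p\in\mathcal P_F}\sum_{i,j}|Q_{ij}|.$$

Both algorithms use direction sets $D_1,D_2\subseteq\bar D$. As in the proofs of [8], $D_1$ contains $\pm e_1,\dots,\pm e_n$. Given $C_k$, write

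$$s_k(x,d):=\alpha(C_k,d)-d^Tx,$$

and let $\mathcal P_k$ consist of the functions $-s_k(\cdot,d')$ and $-s_0(\cdot,d')\,s_k(\cdot,d)$ for $d'\in D_1$, $d\in D_2$.

**Algorithm 1 (SSDP [4, 5]).** For $k=0,1,\dots$, let $C_{k+1}$ be the set of $x\in C_0$ for which some $X\in\mathcal S^n$ satisfies

$$\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal S^{1+n}_+,\qquad \gamma+2q^Tx+Q\bullet X\le0\ \text{ for every function in }\mathcal P_F\cup\mathcal P_k.$$

**Algorithm 2 (SSILP [4, 5]).** Proceed as in Algorithm 1, omitting the semidefiniteness constraint.

To treat the two algorithms together, set

$$\nu:=\begin{cases}\min\{\nu_{\rm nl},\,n\nu_{\rm nc}\}&\text{for Algorithm 1,}\\ \nu_{\rm nl}&\text{for Algorithm 2.}\end{cases}$$

As in [8], we assume $\nu>0$, since otherwise $C_1=F$.

The main result of [8], its Theorems 4.1 and 5.1, is the following. Scale the data so that $\nu_{\rm nl}=1$, and suppose that $\mathrm{diam}(F)>0$ and $0<\epsilon\le\nu_{\rm lip}\Delta/2$. Then there is a $\delta^*>0$ such that, when $D_2$ is a $\delta^*$-net, the iterates decrease, contain $\mathrm{c.hull}(F)$, and satisfy

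$$C_k\subseteq\mathrm{c.hull}(F(\epsilon))\tag{1}$$

after

$$O\left(\frac{n^2\sigma^2\nu_{\rm lip}^2\Delta^6}{\epsilon^4}\,\ln\frac{8\nu_{\rm lip}\Delta^2}{\epsilon\,\mathrm{diam}(F)}\right)\tag{2}$$

iterations. Here $\sigma=\nu_{\rm nc}$ for Algorithm 1 and $\sigma=1$ for Algorithm 2.

**This statement is false for some compact convex sets $C_0$** (Proposition 5.2), so we cannot prove it verbatim. The gap in [8] lies in its Lemma 2.1, quoted there from the report version of [3]. We make no claim about the journal version of [3].

With an iteration bound smaller than (2), we prove:

- the inclusion (1) up to an arbitrarily small distance, for every $C_0$;
- the inclusion (1) itself, for every $C_0$, if $D_2=\bar D$;
- the inclusion (1) itself, for all fine enough nets, under a condition (N). This condition holds for polytopes, for finite intersections of ellipsoids and halfspaces, and whenever the conclusion of [8, Lemma 2.1] is true.

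Section 2 derives an iteration bound from a geometric property of a sequence of sets. Section 3 contains two elementary lemmas. Section 4 verifies the property for both algorithms and proves the main theorem. Section 5 deals with condition (N) and the counterexample. No result of the cited papers is used in the proofs.

## 2 The frame of the analysis

We will use the following immediate consequence of the definition of $\nu_{\rm lip}$: for $\theta\in[0,1]$,

$$y\in F(\psi),\ z\in C_0\quad\Longrightarrow\quad(1-\theta)y+\theta z\in F(\psi+\theta\nu_{\rm lip}\Delta).\tag{3}$$

**Definition 2.1** *Let $\psi,h>0$ and $0\le r\le\Delta$. Nonempty sets $C_0\supseteq C_1\supseteq\cdots$ have the* $(\psi,h,r)$-chord property *if, for every $k\ge0$ and every $x\in C_{k+1}\setminus F(\psi)$, there is a vector $u$ with $\|u\|\ge h$ such that $x+u$ and $x-u$ are both within distance $r$ of $C_k$.*

**Lemma 2.1** *Suppose that the $(\psi,h,r)$-chord property holds. If $\theta\in(0,1]$ and $k\ge 2\Delta^2h^{-2}\ln(2/\theta)$, then*

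$$C_k\subseteq\mathrm{c.hull}\big(F(\psi+\theta\nu_{\rm lip}\Delta)\big)+B(0,5kr).$$

**Proof.** Fix $c\in\bar D$ and $\xi_0\in C_0$, and put

$$\ell(x):=c^Tx-\alpha(F(\psi),c),\qquad w(x):=2-\frac{\|x-\xi_0\|^2}{\Delta^2},$$

$$g:=\max_{C_0}\ell,\qquad \beta:=e^{-h^2/(2\Delta^2)}.$$

Then $0\le g\le\Delta$, and $1\le w\le2$ on $C_0$. We show by induction that, for all $i\ge0$,

$$\phi_i:=\ell-g\beta^iw\ \le\ 5ir\qquad\text{on }C_i.\tag{4}$$

The case $i=0$ holds because $\ell\le g\le gw$ on $C_0$. Assume (4) for $i$, and let $x\in C_{i+1}$. If $x\in F(\psi)$, then $\phi_{i+1}(x)\le\ell(x)\le0$.

Otherwise, take $u$ from Definition 2.1. The ball $B(\xi_0,2\Delta)$ contains $C_i$ and $x\pm u$, and on this ball $\|\nabla\phi_i\|\le1+4g/\Delta\le5$. Hence $\phi_i(x\pm u)\le5(i+1)r$. Moreover, since $0<w(x)\le2$,

$$\frac{w(x+u)+w(x-u)}2=w(x)-\frac{\|u\|^2}{\Delta^2}\le\Big(1-\frac{h^2}{2\Delta^2}\Big)w(x)\le\beta w(x).$$

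As $\ell$ is affine, it follows that

$$\phi_{i+1}(x)\le\frac{\phi_i(x+u)+\phi_i(x-u)}2\le5(i+1)r,$$

which proves (4).

The assumption on $k$ says that $2\beta^k\le\theta$, so (4) gives $\ell\le\theta g+5kr$ on $C_k$. Together with (3), this yields

$$\alpha(C_k,c)\le(1-\theta)\,\alpha(F(\psi),c)+\theta\,\alpha(C_0,c)+5kr\le\alpha\big(F(\psi+\theta\nu_{\rm lip}\Delta),c\big)+5kr.$$

The last expression is the support function of the compact convex set on the right-hand side of the claimed inclusion. Since $c\in\bar D$ was arbitrary, the inclusion follows. □

## 3 Two technical results

Substitute $Y:=X-xx^T$ in the algorithms. By the Schur complement, the semidefiniteness constraint becomes $Y\in\mathcal S^n_+$. Thus a point $x\in C_0$ belongs to $C_{k+1}$ if and only if some $Y\in\mathcal S^n$, positive semidefinite in the case of Algorithm 1, satisfies

$$p(x)+Q\bullet Y\le0\qquad(p\in\mathcal P_F),\tag{5}$$

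$$s_k(x,d')\ge0\qquad(d'\in D_1),\tag{6}$$

$$s_0(x,d')\,s_k(x,d)+d'^{\,T}Yd\ge0\qquad(d'\in D_1,\ d\in D_2).\tag{7}$$

The first lemma is known [4, 5]; we include its proof.

**Lemma 3.1** *For both algorithms and all $k\ge0$, the set $C_k$ is convex and $\mathrm{c.hull}(F)\subseteq C_{k+1}\subseteq C_k$.*

**Proof.** The set $C_{k+1}$ is the projection of a convex set of pairs $(x,X)$. If $F\subseteq C_k$, then $Y=0$ shows that $F\subseteq C_{k+1}$.

By definition, $C_1\subseteq C_0$. If $C_k\subseteq C_{k-1}$, then $s_k\le s_{k-1}$. Since $s_0(x,d')\ge0$ for $x\in C_0$, conditions (5)–(7) for $k$ imply the same conditions for $k-1$. Hence $C_{k+1}\subseteq C_k$. □

The second lemma is the only estimate involving the net.

**Lemma 3.2** *Let $C\subseteq C_0$ be nonempty and convex, and let $D_2$ be a $\delta$-net with $\delta\le1/2$. If $d^Ty\le\alpha(C,d)$ for all $d\in D_2$, then $y$ is within distance $2\delta\Delta$ of $C$.*

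**Proof.** Let $z$ be the point nearest to $y$ in the closure of $C$. We may assume that $y-z=tv$ with $t>0$ and $v\in\bar D$. Then $v^T(z'-z)\le0$ for all $z'\in C$. Choosing $d\in D_2$ with $\|d-v\|\le\delta$, we get

$$(1-\delta)t\le d^T(y-z)\le\sup_{z'\in C}d^T(z'-z)\le\sup_{z'\in C}(d-v)^T(z'-z)\le\delta\Delta.$$

Hence $t\le2\delta\Delta$. □

## 4 Complexity analysis for SDP and LP based algorithms

**Proposition 4.1** *Let $\psi>0$, and let $D_2$ be a $\delta$-net with $\delta\le1/2$. The iterates of either algorithm have the $\big(\psi,\ \psi/(\nu\Delta),\ 2\delta\Delta\big)$-chord property.*

**Proof.** Let $x\in C_{k+1}\setminus F(\psi)$, let $Y$ satisfy (5)–(7), and put $m:=\max_{i,j}|Y_{ij}|$. Some $p\in\mathcal P_F$ has $p(x)>\psi$, so (5) gives

$$\psi<-Q\bullet Y\le\nu_{\rm nl}\,m.$$

For Algorithm 1, $Y\in\mathcal S_+^n$ also gives $-Q\bullet Y\le\nu_{\rm nc}\operatorname{tr}Y\le n\nu_{\rm nc}\,m$. In both cases $m>\psi/\nu$. Let $Ye_j$ be a column containing an entry of absolute value $m$, and set

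$$u:=Ye_j/\Delta.$$

Then $\|u\|\ge\psi/(\nu\Delta)$.

Let $d\in D_2$. By Lemma 3.1, $x\in C_k$, so $s_k(x,d)\ge0$. Also $s_0(x,\mp e_j)\le\Delta$. Inequality (7) with $d'=\mp e_j$ therefore gives

$$\pm\,d^TYe_j\le s_0(x,\mp e_j)\,s_k(x,d)\le\Delta\,s_k(x,d).$$

That is, $d^T(x\pm u)\le\alpha(C_k,d)$ for every $d\in D_2$. By Lemma 3.2, both points $x\pm u$ are within distance $2\delta\Delta$ of $C_k$. □

The exact inclusion (1) will follow from the next condition, which concerns only the input.

**Condition (N).** *There is an $\eta>0$ such that*

$$C_0\cap\big(\mathrm{c.hull}(F(\epsilon/2))+B(0,\eta)\big)\subseteq\mathrm{c.hull}(F(\epsilon)).$$

**Theorem 4.1** *Let $0<\epsilon\le\nu_{\rm lip}\Delta/2$, and define*

$$k^*:=\left\lceil\frac{32\,\nu^2\Delta^4}{\epsilon^2}\,\ln\frac{8\nu_{\rm lip}\Delta}{\epsilon}\right\rceil.$$

*Run Algorithm 1 or 2 with $D_1\supseteq\{\pm e_1,\dots,\pm e_n\}$ and with a $\delta$-net $D_2$, where $0\le\delta\le1/2$. Then:*

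*(i) $\mathrm{c.hull}(F)\subseteq C_{k+1}\subseteq C_k$ for all $k\ge0$.*

*(ii) $C_k\subseteq\mathrm{c.hull}(F(\epsilon/2))+B(0,10k^*\delta\Delta)$ for all $k\ge k^*$.*

*(iii) If (N) holds and $\delta\le\delta^*:=\min\{1/2,\ \eta/(10k^*\Delta)\}$, then $C_k\subseteq\mathrm{c.hull}(F(\epsilon))$ for all $k\ge k^*$.*

**Proof.** Part (i) is Lemma 3.1. By Proposition 4.1, Lemma 2.1 applies with

$$\psi=\frac\epsilon4,\qquad h=\frac{\epsilon}{4\nu\Delta},\qquad r=2\delta\Delta,\qquad\theta=\frac{\epsilon}{4\nu_{\rm lip}\Delta},\qquad k=k^*.$$

This gives (ii) for $k=k^*$, and (i) extends it to larger $k$. Part (iii) follows from (ii), (N) and $C_k\subseteq C_0$. □

To compare with [8], scale so that $\nu_{\rm nl}=1$. Then $\nu\le n\sigma$. Since $\nu_{\rm lip}\Delta/\epsilon\ge2$ and $0<\mathrm{diam}(F)\le\Delta$ under the hypotheses of [8],

$$k^*\le\left\lceil\frac{8\,n^2\sigma^2\nu_{\rm lip}^2\Delta^6}{\epsilon^4}\,\ln\frac{8\nu_{\rm lip}\Delta^2}{\epsilon\,\mathrm{diam}(F)}\right\rceil,$$

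which is the bound (2). The further upper bounds placed on $\delta^*$ in [8] can be met by decreasing $\delta^*$. For $D_2=\bar D$ we may take $\delta=0$, and then (ii) gives (1) for every $C_0$, without (N).

## 5 The neighbourhood condition

For a nonempty compact set $G$ and a nonempty bounded set $\Xi$, define as in [3, 8]

$$\rho(\xi,G):=\max_{x\in G}\|x-\xi\|,\qquad\mathrm{c.relax}(G,\Xi):=\bigcap_{\xi\in\Xi}B(\xi,\rho(\xi,G)).$$

Lemma 2.1 of [8] asserts that $\mathrm{c.relax}(F(\epsilon/2),\Xi)\subseteq\mathrm{c.hull}(F(\epsilon))$ for a certain ball $\Xi$, and both theorems of [8] depend on this inclusion. By case (c) below, Theorem 4.1(iii) covers every instance on which the inclusion is true.

**Proposition 5.1** *Let $0<\epsilon\le\nu_{\rm lip}\Delta/2$. Condition (N) holds in each of the following cases.*

*(a) $C_0$ is the solution set of finitely many linear or convex quadratic inequalities.*

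*(b) $F(\epsilon/2)$ lies in the interior of $C_0$.*

*(c) $C_0\cap\mathrm{c.relax}(F(\epsilon/2),\Xi)\subseteq\mathrm{c.hull}(F(\epsilon))$ for some nonempty bounded set $\Xi$.*

**Proof.** Fix $z\in\mathrm{c.hull}(F(\epsilon/2))$. By compactness, it suffices to show that every $x\in C_0$ close enough to $z$ lies in $\mathrm{c.hull}(F(\epsilon))$. Write $z=\sum_i\lambda_iz_i$ as a finite convex combination with $\lambda_i>0$ and $z_i\in F(\epsilon/2)$.

*Cases (a) and (b).* Put $\theta:=\epsilon/(4\nu_{\rm lip}\Delta)$ and $v_i:=(1-\theta)(z_i-z)$. By (3), $z+v_i\in F(3\epsilon/4)$. Also $x=\sum_i\lambda_i(x+v_i)$. It is enough to show that $x+v_i\in C_0$ for $x\in C_0$ near $z$, because the Lipschitz bound then gives $x+v_i\in F(\epsilon)$. In case (b) this is clear, as $z+v_i$ is an interior point of $C_0$.

In case (a), we may assume $v_i\ne0$. Let $f(y)=y^TAy+b^Ty+a\le0$, with $A\in\mathcal S^n_+$, be one of the inequalities defining $C_0$. If $f(z+v_i)<0$, then $f(x+v_i)<0$ for $x$ near $z$.

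If $f(z+v_i)=0$, the convex function $f$ attains its maximum over the segment $[z,z_i]$ strictly between the endpoints, so it vanishes on the segment. Hence $v_i^TAv_i=0$, and so $Av_i=0$. Then $f(x+v_i)-f(x)$ does not depend on $x$, and it is zero at $x=z$. Thus $f(x+v_i)=f(x)\le0$.

*Case (c).* If $z\in F(\epsilon/2)$, then all points of $C_0$ near $z$ lie in $F(\epsilon)$. Otherwise $\tau:=\sum_i\lambda_i\|z_i-z\|^2>0$, and for every $\xi\in\Xi$,

$$\|z-\xi\|^2=\sum_i\lambda_i\|z_i-\xi\|^2-\tau\le\rho(\xi,F(\epsilon/2))^2-\tau.$$

Since $\Xi$ is bounded, $z$ is an interior point of $\mathrm{c.relax}(F(\epsilon/2),\Xi)$, and the hypothesis applies. □

The set $\mathrm{c.relax}(F(\epsilon),\Xi)$ contains both $F(\epsilon)$ and $\mathrm{c.relax}(F(\epsilon/2),\Xi)$. So the argument for case (c) shows, for every $C_0$ and every nonempty bounded $\Xi$, that it contains all points of $C_0$ close enough to $\mathrm{c.hull}(F(\epsilon/2))$. By Theorem 4.1(ii), fine enough nets then give $C_k\subseteq\mathrm{c.relax}(F(\epsilon),\Xi)$ for $k\ge k^*$. With $\epsilon/2$ in place of $\epsilon$, this recovers, without (N), the inclusion that [8] derives before invoking its Lemma 2.1.

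It remains to show that (N) cannot simply be deleted. The obstruction is familiar from the theory of stable convex sets [1, 7]: the convex hull of a relatively open subset of $C_0$ need not be relatively open. We adapt the classical example, the convex hull of a circle and a perpendicular segment through one of its points.

**Proposition 5.2** *Let $n=3$, let $\mathcal P_F$ consist of $p(x)=4-x_3^2$, and let*

$$C_0:=\mathrm{c.hull}\big(\{\pm5e_3\}\cup\{(t,t^2,s):\ 0\le t\le1,\ |s|\le1\}\big).$$

*These data and $\epsilon=1$ satisfy the hypotheses of Theorems 4.1 and 5.1 of [8]. Yet for either algorithm, every $D_1$ and every finite $D_2$, some point outside $\mathrm{c.hull}(F(1))$ belongs to all the sets $C_k$.*

**Proof.** We have $\nu_{\rm nl}=\nu_{\rm nc}=1$ and $\nu_{\rm lip}=\Delta=\mathrm{diam}(F)=10$, so the hypotheses hold.

For $0<t\le1$, put $z(t):=(t,t^2,0)$. The linear function $2tx_1-x_2$ vanishes at $\pm5e_3$ and equals $t^2-(t-t')^2$ at $(t',t'^2,s)$. Its maximizers over $C_0$ are therefore the points $z(t)+se_3$ with $|s|\le1$. At these points $p\ge3$, so none of them lies in $F(1)$. Hence $z(t)\notin\mathrm{c.hull}(F(1))$.

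Let $d\in D_2$. Since $\pm5e_3\in F$, we have $\alpha(F,d)\ge5|e_3^Td|$. We claim that, for all small $t>0$,

$$d^Tz(t)\le\alpha(F,d)/5.\tag{8}$$

If $\alpha(F,d)>0$, this holds because $z(t)\to0$. If $\alpha(F,d)=0$, then $e_3^Td=0$, and (8) follows from $(z(t)+5e_3)/2\in F$.

As $D_2$ is finite, we can fix one $t>0$ satisfying (8) for all $d\in D_2$. Put $x:=z(t)$. Since $F\subseteq C_k$ and $x\pm e_3\in C_0$, we have for all $k\ge0$, $d\in D_2$ and $d'\in D_1$

$$s_k(x,d)\ge\tfrac45\,\alpha(F,d)\ge4|e_3^Td|,\qquad s_0(x,d')\ge|e_3^Td'|.$$

Thus $Y:=4e_3e_3^T\in\mathcal S^3_+$ satisfies (7). It satisfies (5) because $p(x)+Q\bullet Y=4-4=0$. Finally, (6) holds whenever $x\in C_k$. By induction, $x\in C_k$ for all $k$. □

Finite $\delta$-nets exist for every $\delta>0$, so no choice of $\delta^*$ makes the statement of [8] true for these data.

## 6 Conclusion

The iteration bound rests on two facts: a column of $X-xx^T$ supplies an approximate chord of the previous relaxation, and a strictly concave weight decreases when averaged over the ends of that chord. Semidefiniteness is used only in the inequality $-Q\bullet Y\le\nu_{\rm nc}\operatorname{tr}Y$. The mesh of the net affects the final distance in Theorem 4.1(ii), but not the number of iterations.

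Under (N), and in particular when $C_0$ is a polytope or an ellipsoid, we obtain the full conclusions of Tunçel and Xu with $\epsilon^{-2}$ in place of $\epsilon^{-4}$. For arbitrary $C_0$ and finite nets, the arbitrarily small error term cannot in general be removed. We do not know whether the exponent $2$ is optimal.
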